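\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\col}{\operatorname{col}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Short Proof of the Distributed Stability Conditions for Lossless
Power Systems with Heterogeneous Nonlinear Bus Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Liu, Wang and Shen showed that an equilibrium of a lossless power
system is stable if every bus is output-differential passive, with a storage
function that has a strict local minimum and with an index above a threshold
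set by the power flow. Strict passivity and steady-state observability make
an isolated equilibrium asymptotically stable. This paper proves both
statements by minimizing their energy function twice: over a spherical shell
around the equilibrium, and over the states that never leave the shell.
Neither limit sets nor an invariance principle is needed. The same proof
covers lossy networks under the approximation adopted by those authors. Two
one-bus examples show that some strictness of the minimum is indispensable,
and that the approximation cannot be removed.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{A}{power} system with many dissimilar devices calls for a
stability test that each device can run by itself. Yang, Liu, Wang and Shen
\cite{YLWS} gave such a test. The network is summarized by one number
$\lambda$, each bus by a passivity index $\sigma_i$, and the requirement is
$\sigma_i>-\lambda$. Their main result \cite[Thm.~2]{YLWS} justifies the test
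for lossless networks. The test has since been extended to matrix-valued
indices \cite{Ru} and to data-driven certification \cite{YZRL}, so it is
useful to know how little its proof requires.

The original proof adds a network energy to the storage functions of the
buses. A lemma based on Taylor's theorem and the continuity of eigenvalues
shows that the network part is locally positive definite. Lyapunov's theorem
then gives stability. For convergence, a compact level set is selected and
LaSalle's invariance principle \cite{LaSalle,Khalil} is applied. The
conference paper \cite{Conf} omits its proofs, but notes that the
second-derivative test suffices for the lemma. We follow that suggestion.

Later proofs reach convergence in the same way. Ru \emph{et al.} \cite{Ru}
use a quadratic network energy, under a network condition that they verify
for the linearized power flow, and invoke LaSalle's principle. A parallel
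line of work concerns counterclockwise or negative imaginary systems
\cite{Angeli,Chen}, which share the supply rate $u^T\dot y$. The closest
result there is due to Shi and Manchester \cite[Thm.~2]{SM}, who treat an
arbitrary gradient feedback. They assume that the total energy is positive
definite, and their proof ends once the hypothesis of the invariance
principle has been checked. In these arguments the passage from dissipation
to convergence is left to that principle, and hence to the theory of limit
sets.

In this paper we keep the energy function of \cite{YLWS} and replace that
passage by one observation. If some states stayed forever in a closed shell
around the equilibrium, one of them would have the least energy. It could
dissipate nothing, so it would be a second equilibrium. We borrow this use of
a minimizer from the usual textbook proof of Edelstein's fixed point theorem
on compact spaces \cite{Edelstein}. The link between asymptotic stability and
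the absence of trapped motions is itself well known
\cite{Krasovskii,Krishchenko}, and we claim no new general principle. The
paper offers the following.
\begin{itemize}
\item A complete proof of the lossless theorem that cites no stability
theorem. It uses only calculus and the basic properties of solutions of
differential equations. The lossy theorem \cite[Thm.~3]{YLWS}, which is
stated under an approximation of the network, follows by a substitution.
\item A precise account of two hypotheses. We identify the strictness that
the original proof requires of the ``local minimum'' of the storage
functions, and we show that the lossy test can fail for the exact network.
\end{itemize}

Section II sets up the model and Section III states the results. Section IV
contains the examples, and Section V concludes. The main proof is
Appendix~\ref{app:main}.

\emph{Notations}: $\col(\cdot)$ stacks vectors and $\|\cdot\|$ is the
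Euclidean norm. For symmetric matrices, $\lambda_{\min}$ is the least
eigenvalue and inequalities refer to quadratic forms. A star marks an
equilibrium value and a tilde the deviation from it, as in $\tilde y=y-y^*$.
We write $\U_\delta:=\{x:\|x-x^*\|<\delta\}$.

\section{Preliminaries and Formulations}
\subsection{Modeling the Buses}
We use the model of \cite{YLWS}. Bus $i\in\{1,\dots,n\}$ has voltage
$V_i\angle\theta_i$ with $V_i>0$, power injections $P_i,Q_i$, and an internal
state $\xi_i\in\rr^{n_i}$. With
\[
y_i=\col(\theta_i,V_i),\qquad u_i=-\col(P_i,Q_i/V_i),
\]
its state $x_i=\col(\xi_i,y_i)$ obeys
\begin{equation}\label{eq:bus}
\dot x_i=f_i(x_i,u_i),
\end{equation}
where $f_i$ is of class $C^1$. The vectors $x,y,u$ are stacked bus by bus.
This permutes the coordinates of \cite{YLWS} and changes no eigenvalue.

\subsection{Modeling the Network}
Let $G$ and $B$ be the symmetric conductance and susceptance matrices, and
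let $\theta_{ij}=\theta_i-\theta_j$. The injections are
\begin{equation}\label{eq:pf}
\begin{aligned}
P_i&=\textstyle\sum_j V_iV_j(B_{ij}\sin\theta_{ij}+G_{ij}\cos\theta_{ij}),\\
Q_i&=\textstyle\sum_j V_iV_j(G_{ij}\sin\theta_{ij}-B_{ij}\cos\theta_{ij}),
\end{aligned}
\end{equation}
where the sums include $j=i$. The classical network energy
\[
E(y):=-\tfrac12\textstyle\sum_{i,j}B_{ij}V_iV_j\cos\theta_{ij}
\]
has $\partial E/\partial\theta_i=\sum_jB_{ij}V_iV_j\sin\theta_{ij}$ and
$\partial E/\partial V_i=-\sum_jB_{ij}V_j\cos\theta_{ij}$. Thus
\eqref{eq:pf} reads
\begin{equation}\label{eq:net}
u=-\nabla E(y)-\Phi(y),
\end{equation}
where $\Phi$ collects the terms containing $G$:
\[
\Phi_i(y):=\textstyle\sum_jG_{ij}V_j\col(V_i\cos\theta_{ij},\sin\theta_{ij}).
\]
The network is \emph{lossless} if $G=0$, and then $u=-\nabla E(y)$.

\subsection{Modeling the Interconnection}
Equations \eqref{eq:bus} and \eqref{eq:net} define an autonomous $C^1$ system
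on the open set $\mathcal X:=\{x:V_i>0\text{ for all }i\}$. We use three
basic facts about such systems \cite[Ch.~3]{Khalil}. Each initial state has a
unique maximal solution. A forward solution confined to a compact subset of
$\mathcal X$ exists for all $t\ge0$. If the solution from $z$ exists at time
$t$, then so do the solutions from nearby states, and their values at time
$t$ depend continuously on the initial state.

Fix an equilibrium $x^*$, with input $u^*$ and output $y^*$. The following
assumption is needed only for convergence.

\begin{assumption}\label{as:iso}
Some neighborhood of $x^*$ contains no other equilibrium.
\end{assumption}

\section{Distributed Stability Conditions}
\subsection{Conditions on the Buses}
\begin{definition}\label{de:S}
A \emph{storage function} for bus $i$ is a $C^1$ function $S_i(x_i)$ that has
a local minimum at $x_i^*$ and satisfies
\begin{equation}\label{eq:strict}
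S_i(\xi_i,y_i^*)>S_i(\xi_i^*,y_i^*)\quad
\text{for all }\xi_i\ne\xi_i^*\text{ near }\xi_i^*.
\end{equation}
\end{definition}

Every $C^1$ function with a strict local minimum at $x_i^*$ qualifies. The
conditions of \cite{YLWS}, in which OD stands for output-differential, are as
follows.

\begin{condition}[OD-passivity]\label{c1}
Bus $i$ has a storage function $S_i$ and an index $\sigma_i\in\rr$ such that,
along \eqref{eq:bus},
\begin{equation}\label{eq:diss}
\dot S_i\le(\tilde u_i-\sigma_i\tilde y_i)^T\dot y_i-\varphi_i(\dot y_i)
\end{equation}
holds with $\varphi_i\equiv0$.
\end{condition}

\begin{condition}[Strict OD-passivity]\label{c2}
The same holds with a function $\varphi_i$ that vanishes at $0$ and is
positive elsewhere.
\end{condition}

\begin{condition}[Steady-state observability]\label{c3}
A solution of \eqref{eq:bus} with $\dot y_i(t)=0$ for all $t\ge0$ has
$\dot x_i(t)=0$ for all $t\ge0$.
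\end{condition}

\begin{remark}
In \cite{YLWS} the point $x_i^*$ is only called a local minimum of $S_i$.
However, the proof there deduces that the total energy is locally positive
definite, which requires \eqref{eq:strict}. A strict minimum is assumed
explicitly in \cite{Conf} and \cite{Ru}. Section~\ref{sec:ex1} shows that
both parts of the theorem are false if \eqref{eq:strict} is dropped.
\end{remark}

\subsection{System-Wide Stability}
\subsubsection{\textbf{Lossless power system}}
The main theorem of \cite{YLWS} is the following.

\begin{theorem}[Lossless network]\label{th:1}
Let $x^*$ be an equilibrium of \eqref{eq:bus}, \eqref{eq:net} with $G=0$, and
let $\lambda:=\lambda_{\min}(\nabla^2E(y^*))$.
\begin{enumerate}
\item If every bus satisfies Condition~\ref{c1} with $\sigma_i>-\lambda$,
then $x^*$ is Lyapunov stable.
\item If every bus satisfies Condition~\ref{c2} with $\sigma_i>-\lambda$ and
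Condition~\ref{c3}, and Assumption~\ref{as:iso} holds, then $x^*$ is
asymptotically stable.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof.

\subsubsection{\textbf{Lossy power system}}
Let $J$ be the Jacobian of $\Phi$ at $y^*$, and let $H:=(J+J^T)/2$. In
\cite{YLWS}, losses are handled by replacing $\Phi(y)-\Phi(y^*)$ with the
gradient of $\frac12\tilde y^TJ\tilde y$, which is $H\tilde y$. The network
equation becomes
\begin{equation}\label{eq:approx}
u=-\nabla E(y)-\Phi(y^*)-H\tilde y .
\end{equation}
The point $x^*$ is still an equilibrium, with the same $u^*$.

\begin{theorem}[Approximated lossy network]\label{th:2}
Both statements of Theorem~\ref{th:1} hold for the system \eqref{eq:bus},
\eqref{eq:approx} with $\lambda:=\lambda_{\min}(\nabla^2E(y^*)+H)$. Here
Assumption~\ref{as:iso} and the conclusions refer to this approximated
system.
\end{theorem}

Appendix~\ref{app:lossy} gives the substitution that proves it.

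\subsection{Discussion on the Proof and Its Hypotheses}
The difficulty in statement 2) is that the energy may stop decreasing
momentarily away from the equilibrium, for instance when a rotor reverses
direction. So its rate of decrease need not be bounded away from zero on a
shell. The invariance principle overcomes this by forming the limit set of a
solution. One shows that this set is nonempty and invariant, that it attracts
the solution, and that the energy is constant on it
\cite[Lemma~4.1, Thm.~4.4]{Khalil}. The set of states trapped in a shell is
easier to handle. It is forward invariant by definition, so only its
closedness has to be checked, and only one solution in it is examined.

The next result shows that \eqref{eq:strict} excludes no case in which the
conclusion of statement 2) is true.

\begin{proposition}\label{pro:nec}
Let $G=0$. Suppose that every bus satisfies Condition~\ref{c3}, and satisfies
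\eqref{eq:diss} with some $C^1$ function $S_i$ and a positive-definite
$\varphi_i$. If $x^*$ is asymptotically stable, then \eqref{eq:strict} holds
for every $i$.
\end{proposition}

This is proved in Appendix~\ref{app:nec}. The theorems do not depend on it,
nor on the examples below.

\section{Case Study}
Both examples have one bus, $B=0$ and $y^*=\col(0,1)$. We drop the bus index.

\subsection{A Lossless System with a Flat Storage Function}\label{sec:ex1}
Let $G=0$, so that the network gives $u=0$ and $\lambda=0$. Consider
\[
\dot\xi=\xi^3,\qquad \dot y=u-\tilde y .
\]
The function $S\equiv0$ has a non-strict minimum at $x^*=\col(0,y^*)$. It
satisfies \eqref{eq:diss} with $\sigma=1>-\lambda$ and
$\varphi(\dot y)=\|\dot y\|^2$. Condition~\ref{c3} holds, because every
solution defined for all $t\ge0$ has $\xi\equiv0$. The point $x^*$ is the
only equilibrium, and it is unstable. Hence \eqref{eq:strict} cannot be
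omitted from either part of Theorem~\ref{th:1}.

\subsection{A Lossy System with the Exact Power Flow}
Let $G=21$, so that $\Phi(y)=\col(21V^2,0)$. Take $\xi\in\rr^2$ and
\[
\dot y=\xi,\qquad \dot\xi=-\xi-K\tilde y+\tilde u .
\]
The gain $K$ and the Jacobian $J$ are
\[
K=\begin{bmatrix}47&-21\\-21&47\end{bmatrix},\qquad
J=\begin{bmatrix}0&42\\0&0\end{bmatrix}.
\]
The index in Theorem~\ref{th:2} is $\lambda=-21$. Since $K$ has eigenvalues
$26$ and $68$, the function
$S=\frac12\|\xi\|^2+\frac12\tilde y^T(K-22I)\tilde y$ is positive definite,
and
\[
\dot S=(\tilde u-22\tilde y)^T\dot y-\|\dot y\|^2 .
\]
So Condition~\ref{c2} holds with $\sigma=22>-\lambda$. Condition~\ref{c3}
holds because $\xi=\dot y$.

With the exact network \eqref{eq:net}, the linearization is
$\ddot{\tilde y}+\dot{\tilde y}+(K+J)\tilde y=0$. The eigenvalues of $K+J$
are $47\pm21\mathrm j$, where $\mathrm j^2=-1$. They are nonzero, so the
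equilibrium is isolated. But $s=1+7\mathrm j$ solves
$s^2+s+47-21\mathrm j=0$. The linearization therefore has an eigenvalue with
positive real part, and the equilibrium is unstable. Thus
Theorem~\ref{th:2} does not extend to the exact lossy network, even for small
disturbances. The reason is that \eqref{eq:approx} discards the
skew-symmetric part of $J$, which is a first-order term.

\section{Concluding Remarks}
We have derived the lossless stability theorem of \cite{YLWS} from one energy
balance and two applications of the extreme value theorem. The network enters
only as a gradient map with a lower bound on its Jacobian at the equilibrium.
This is why the approximated lossy model needs no separate argument. A test
for exact lossy networks must also account for the skew-symmetric part of the
power flow Jacobian.

\appendices

\section{Proof of Theorem \ref{th:1}}\label{app:main}
\begin{proof}
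1) Up to an additive constant, the energy function of \cite{YLWS} is
$W(x):=N(y)+\sum_iS_i(x_i)$, where
\[
N(y):=E(y)+y^Tu^*+\tfrac12\textstyle\sum_i\sigma_i\|\tilde y_i\|^2 .
\]
Since $u=-\nabla E$, we have
$\nabla_{y_i}N=-(\tilde u_i-\sigma_i\tilde y_i)$. Summing \eqref{eq:diss}
over the buses therefore gives
\begin{equation}\label{eq:dW}
\dot W\le-\textstyle\sum_i\varphi_i(\dot y_i)\le0 .
\end{equation}
Also $\nabla N(y^*)=0$ and $\nabla^2N(y^*)\ge(\lambda+\min_i\sigma_i)I>0$, so
$N$ has a strict local minimum at $y^*$. For $x\ne x^*$ near $x^*$, no
summand of $W$ is below its value at $x^*$, and one is above it: $N$ if
$y\ne y^*$, and some $S_i$ otherwise, by \eqref{eq:strict}. So we may fix
$r>0$ with $\overline{\U_r}\subset\mathcal X$ and $W>W(x^*)$ on
$\overline{\U_r}\setminus\{x^*\}$.

For $0<\varepsilon\le r$, consider the compact shell
\[
\A_\varepsilon:=\{x:\varepsilon\le\|x-x^*\|\le r\}.
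\]
The minimum of $W$ on $\A_\varepsilon$ exceeds $W(x^*)$. By continuity it
exceeds every value of $W$ on some ball $\U_{\delta(\varepsilon)}$ with
$0<\delta(\varepsilon)<\varepsilon$. By \eqref{eq:dW}, a solution starting in
$\U_{\delta(\varepsilon)}$ never meets $\A_\varepsilon$, so it stays in
$\U_\varepsilon$ for all $t\ge0$. Hence $x^*$ is stable.

2) By Assumption~\ref{as:iso}, we may take $r$ so small that no shell
contains an equilibrium. We claim that \emph{no solution stays in a shell
forever}.

Fix a shell, and let $Z$ be the set of its points whose forward solutions
never leave it. If a solution is outside the shell at some time, then so are
the solutions from nearby initial states. Hence $Z$ is closed in the shell,
and so compact. Suppose that $Z\ne\emptyset$, and let $z$ minimize $W$ on
$Z$. The solution from $z$ stays in $Z$ for all $t\ge0$, so $W$ cannot fall
below $W(z)$ along it. By \eqref{eq:dW}, $W$ is constant along it, and every
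$\dot y_i$ vanishes identically. Condition~\ref{c3} then makes $z$ an
equilibrium in the shell. This contradiction proves the claim.

Now take a solution starting in $\U_{\delta(r)}$, and let
$0<\varepsilon\le r$. The solution stays in $\U_r$ but not in
$\A_{\delta(\varepsilon)}$. So it visits $\U_{\delta(\varepsilon)}$, and from
then on it stays in $\U_\varepsilon$. Hence it converges to $x^*$.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{app:lossy}
\begin{proof}
Appendix~\ref{app:main} uses only the following about the network: $E$ is
smooth, $u=-\nabla E$, and $\nabla^2E(y^*)\ge\lambda I$. For
\eqref{eq:approx}, all three hold with $E(y)$ replaced by
$E(y)+y^T\Phi(y^*)+\frac12\tilde y^TH\tilde y$.
\end{proof}

\section{Proof of Proposition \ref{pro:nec}}\label{app:nec}
\begin{proof}
Define $W$ as in Appendix~\ref{app:main}. Inequality \eqref{eq:dW} still
holds, since it used only \eqref{eq:diss} and $u=-\nabla E$. Let $z\ne x^*$
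be close enough to $x^*$ that its solution converges to $x^*$. This solution
is not constant, so by \eqref{eq:dW} and Condition~\ref{c3}, $W$ is not
constant along it. As $W$ is nonincreasing and tends to $W(x^*)$, we get
$W(z)>W(x^*)$. Choosing $z$ to differ from $x^*$ only in $\xi_i$ gives
\eqref{eq:strict}.
\end{proof}

\end{document}
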